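\documentclass[12pt]{article}

\usepackage{amsmath,amsthm}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cU}{{\mathcal U}}

\begin{document}

\begin{center}
\Large\textbf{On the Upper Bound for Multivariate Extreme Value Copulas with Known
Tail Dependence Coefficients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that all tail dependence coefficients of a $d$-variate extreme value copula
are given. The pointwise lower bound of such copulas is the Tawn--Molchanov copula.
For every $d$ and every admissible system of coefficients, we find the exponent of the
pointwise upper bound within a factor of two, as the largest weight of an antichain in
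an explicit partially ordered set. If the coefficients are exchangeable (the copulas
need not be), this exponent is a Marcinkiewicz norm up to absolute constant factors.
In this case we obtain the order of the ratio of the two exponents, a criterion for it
to stay bounded as $d$ grows, and an exact test for the possible almost sure growth
bounds of max-stable sequences. For arbitrary coefficients we also find, up to absolute
constant factors, both ends of the range of Spearman's coefficient on a logarithmic
scale.
\end{abstract}

\section{Introduction}

Dependence between extremes of many variables is described by a function of many
arguments, which is hard to estimate. In practice it is summarized by tail dependence
coefficients. These refer to events in which all the variables are compared with the
same quantile, whereas the thresholds that matter in applications usually differ from
one variable to another. So one has to know what a given system of coefficients says
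about the copula itself.

Recall the definitions; see \cite{Nel,GS} for background. Let $d\ge2$,
$[n]=\{1,\dots,n\}$, and let $\one_A$ be the indicator vector of $A\subset[d]$. An
\emph{extreme value copula\/} is a function of the form
\begin{equation}\label{ev}
C(u)=\exp\{-\ell(-\ln u_1,\dots,-\ln u_d)\},\qquad
\ell(x)=\int\max_i x_iy_i\,\mu(dy),
\end{equation}
where $x\in[0,\infty)^d$ and $\mu$ is a finite measure on $[0,\infty)^d$ with $\int
y_i\,\mu(dy)=1$ for all $i$. We call any such $\mu$ a \emph{spectral measure\/} of
$C$. If $\mu$ has finite support, the copula is \emph{max-linear}. The exponent $\ell$
is the \emph{stable tail dependence function}. For a vector $U$ with distribution
function $C$ we have
$$
\P(U_i>1-tx_i\text{ for some }i)\sim t\,\ell(x),\quad t\to0+,\quad x\ne0,
$$
so that finding $\ell$ up to a factor means finding small failure probabilities up to
that factor. A classical example is the Gumbel copula, for which
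\begin{equation}\label{gum}
\ell(x)=\bigl(x_1^{1/\alpha}+\dots+x_d^{1/\alpha}\bigr)^\alpha,\quad 0<\alpha<1.
\end{equation}

We will use three systems of coefficients, indexed by nonempty subsets of $[d]$.

1. The \emph{upper tail dependence coefficients\/} are
$$
\lambda(A)=\lim_{t\to0+}\frac{\P(U_i>1-t\text{ for all }i\in A)}{t}
=\int\min_{i\in A}y_i\,\mu(dy).
$$

2. The \emph{extremal coefficients\/} are $\theta(A)=\ell(\one_A)$.

3. Put $B_t(y)=\{i: y_i>t\}$. The \emph{masses\/} are
\begin{equation}\label{mass}
m(B)=\int\int_0^\infty\one\{B_t(y)=B\}\,dt\,\mu(dy).
\end{equation}
For a family $\cF$ of nonempty sets we write $m(\cF)=\sum_{B\in\cF}m(B)$.

By Fubini's theorem,
\begin{equation}\label{rel}
\lambda(A)=\sum_{B\supset A}m(B),\qquad \theta(A)=\sum_{B\cap A\ne\emptyset}m(B),
\end{equation}
and by inclusion--exclusion each of the three systems determines the other two. Denote
by $\cE(\theta)$ the class of extreme value copulas with extremal coefficients
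$\theta$, and call $\theta$ \emph{admissible\/} if this class is nonempty. The
corresponding functions $\ell$ form a convex set, compact under pointwise convergence.
Hence their values at $x$ fill a segment $[\ell^-(x),\ell^+(x)]$. The function $\ell^+$
gives the pointwise lower bound of the copulas, and $\ell^-$ gives the upper one.

For $d=2$ there is a single coefficient $\lambda$, and the problem was solved by
Lebedev \cite{Leb}. The lower bound is a Marshall--Olkin copula. In general there is no
greatest copula, and its place is taken by the family
\begin{equation}\label{leb}
\min\{u,v,u^{1-a}v^{1-b}\},\quad a,b\ge0,\quad a+b=\lambda,
\end{equation}
which he called a Pareto bound. From this he derived the exact ranges of Spearman's and
Kendall's coefficients for a given $\lambda$. Related bivariate results are in
\cite{KGT,MT}.

For arbitrary $d$, the lower bound for copulas is well understood. Building on
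\cite{ST,Mol}, Strokorb and Schlather \cite{SS} showed that
\begin{equation}\label{tm}
\ell^+(x)=\sum_B x_B\,m(B),\qquad x_B=\max_{i\in B}x_i.
\end{equation}
This function defines the \emph{Tawn--Molchanov copula}, the least element of
$\cE(\theta)$.

Less is known about the upper bound. Yuen, Stoev, and Cooley \cite{YSC} studied the
analogous problem for the extreme Value-at-Risk of a sum by semi-infinite programming.
Recently Molchanov and Schmutz \cite[Section~5]{MS} characterized the cases where one
model attains the lower bound for $\ell$ at all points, and obtained sharp bounds at
individual points by linear programming. These are exact results in a fixed dimension.
We know of no earlier two-sided estimate of $\ell^-$ that is uniform in the dimension,
even for the coefficients of the Gumbel copula.

Below we give such an estimate for every admissible $\theta$ (Theorem~\ref{t1}), and
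reduce it to a closed formula when $\theta(A)$ depends only on $|A|$
(Theorem~\ref{t2}). For these exchangeable systems we then determine how far apart the
two bounds are (Theorems~\ref{t3} and~\ref{t4}). For the Gumbel coefficients we show
that in high dimension no single copula is close to the upper bound (Theorem~\ref{t5}).
Finally, we turn to Spearman's coefficient (Theorem~\ref{t6}). Except for the exact
criteria of Theorem~\ref{t4}, the results are sharp up to constant factors. These
factors do not depend on $d$, and we do not claim that they are optimal.

\section{Main Results and Discussion}

Fix an admissible $\theta$ with masses $m$. Let $h$ be a nondecreasing function on
subsets of $[d]$ with $h(\emptyset)=0$, and let $q>1$. Order the nonempty subsets by
$$
B\prec B'\quad\Longleftrightarrow\quad B\subsetneq B'\ \text{ and }\ h(B')\ge q\,h(B).
$$
An \emph{antichain\/} is a family containing no pair $B\prec B'$. Put
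$$
W_q(h)=\max\Bigl\{\sum_{B\in\cF}h(B)\,m(B):\ \cF\text{ is an antichain}\Bigr\}.
$$
For $h(B)=x_B$ we write $W_q(x)$. Thus $W_q(x)$ is the largest part of the sum
\eqref{tm} that contains no two nested sets on which the maxima of $x$ differ by a
factor of $q$ or more.

\begin{theorem}\label{t1}
For any admissible\/ $\theta$\textup, any\/ $x\in[0,\infty)^d$\textup, and any\/ $q>1$
we have
\begin{equation}\label{main}
\frac{W_q(x)}{1+\ln q}\le\ell^-(x)\le\frac{q}{q-1}\,W_q(x).
\end{equation}
In particular\textup, $W_e(x)/2\le\ell^-(x)\le2W_e(x)$. The right-hand inequality in\/
\eqref{main} is already satisfied by the exponent of a max-linear copula from\/
$\cE(\theta)$\textup, which depends on\/ $x$ and\/ $q$.
\end{theorem}

\begin{proof}
For later use we argue with a general $h$. Put
$$
N_h(y)=\sup_{t>0}t\,h(B_t(y)).
$$
We show that every spectral measure with masses $m$ satisfies
\begin{equation}\label{low}
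\int N_h\,d\mu\ge\frac{W_q(h)}{1+\ln q},
\end{equation}
and that some finitely supported spectral measure with masses $m$ satisfies
\begin{equation}\label{up}
\int N_h\,d\mu\le\frac{q}{q-1}\,W_q(h).
\end{equation}
This proves the theorem, because $N_h(y)=\max_i x_iy_i$ when $h(B)=x_B$.

Let $\cF$ be an antichain; we may assume that $h>0$ on $\cF$. Fix $y$, and let
$N=N_h(y)$ and $T=\{t>0:B_t(y)\in\cF\}$. If $T$ is nonempty, denote by $a$ and $b$ the
least and the greatest value of $h(B_t(y))$ on $T$. The sets $B_t(y)$ are nested, so
$b<qa$. For $t\in T$ we have $t\le N/a$ and $h(B_t(y))\le\min\{b,N/t\}$. Therefore
$$
\int_T h(B_t(y))\,dt\le\int_0^{N/a}\min\{b,N/t\}\,dt
=N\Bigl(1+\ln\frac ba\Bigr)\le(1+\ln q)N.
$$
By \eqref{mass}, the integral of the left-hand side with respect to $\mu$ equals
$\sum_{B\in\cF}h(B)m(B)$. This gives \eqref{low}.

For \eqref{up} we use Dilworth's theorem \cite{Dil}: a finite partially ordered set can
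be partitioned into as many chains as there are elements in its largest antichain. It
has the following weighted form. Given weights $w(B)\ge0$, there are numbers
$c_\Gamma\ge0$, indexed by chains $\Gamma$, such that $\sum_{\Gamma\ni B}c_\Gamma=w(B)$
for all $B$ and $\sum_\Gamma c_\Gamma$ is the largest weight of an antichain. For
integer weights this follows on replacing $B$ by $w(B)$ mutually incomparable copies,
for rational weights by scaling, and for real weights by passing to a limit.

Apply this to the sets with $h(B)>0$, the order $\prec$, and the weights
$w(B)=h(B)m(B)$. Then $\sum_\Gamma c_\Gamma=W_q(h)$. Define
$$
y^\Gamma=\sum_{B\in\Gamma}\frac{\one_B}{h(B)},\qquad
\mu=\sum_\Gamma c_\Gamma\,\delta_{y^\Gamma}
+\sum_{B\ne\emptyset:\ h(B)=0}m(B)\,\delta_{\one_B}.
$$
Write a chain $\Gamma$ as $A_1\succ A_2\succ\dots\succ A_k$ and put $t_j=\sum_{i\le
j}1/h(A_i)$, $t_0=0$. Then $B_t(y^\Gamma)=A_j$ for $t_{j-1}\le t<t_j$, and
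$B_t(y^\Gamma)=\emptyset$ for $t\ge t_k$. Hence, for $h(B)>0$, the integral in
\eqref{mass} equals $\sum_{\Gamma\ni B}c_\Gamma/h(B)=m(B)$. For $h(B)=0$ it also equals
$m(B)$. In particular, $\int y_i\,\mu(dy)=\sum_{B\ni i}m(B)=1$, so $\mu$ is a spectral
measure with exactly the prescribed masses. Finally, $N_h(\one_B)=0$ if $h(B)=0$, and
$$
N_h(y^\Gamma)=\max_j\sum_{i\le j}\frac{h(A_j)}{h(A_i)}
\le1+q^{-1}+q^{-2}+\dots=\frac q{q-1}.
$$
This gives \eqref{up}.
\end{proof}

So both bounds are expressed through the same weights $x_Bm(B)$. The lower bound for
copulas uses their total, and the upper bound uses the heaviest antichain. As with
\eqref{leb}, the upper bound is approached by a family of max-linear copulas. In the
Tawn--Molchanov model every set $B$ has its own independent factor, whereas here a
whole chain of sets shares one factor.

We now evaluate $W_q(x)$ for \emph{exchangeable\/} coefficients, that is, for
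$\theta(A)=\theta_{|A|}$. No symmetry is required of the copulas in $\cE(\theta)$. Put
$\theta_0=0$ and $\Delta_n=\theta_n-\theta_{n-1}$. The mass $m(B)$ now depends only on
$|B|$, and \eqref{rel} gives
$$
\Delta_n=m(\{B:\min B=n\})=m(\{B:B\cap[n]=\{1\}\}).
$$
Hence $1=\Delta_1\ge\Delta_2\ge\dots\ge0$. Let $x_{(1)}\ge\dots\ge x_{(d)}$ be the
ordered coordinates of $x$, and let $S_n=x_{(1)}+\dots+x_{(n)}$. Formula \eqref{tm}
becomes the \emph{Lorentz norm}
\begin{equation}\label{lor}
\ell^+(x)=\sum_{n=1}^d\Delta_nx_{(n)}.
\end{equation}
We will compare $\ell^-$ with the \emph{Marcinkiewicz norm}
$$
M(x)=\max_{1\le n\le d}\ \theta_n\,\frac{x_{(1)}+\dots+x_{(n)}}{n}.
$$

Denote by $R_r$ a uniformly distributed $r$-element subset of $[d]$. A family of sets
is \emph{increasing\/} if it contains all supersets of its members. The next lemma
rests on the argument with independent copies that Bollob\'as and Thomason \cite{BT}
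used to prove the existence of threshold functions.

\begin{lemma}\label{l1}
Let\/ $\theta$ be admissible and exchangeable\textup, and let\/ $\cU$ be an increasing
family of nonempty subsets of\/ $[d]$. Let\/ $n\in[d]$\textup, $s=\lfloor
d/n\rfloor$\textup, and\/ $\gamma=e/(e-1)$.

\textup{(a)} If\/ $\P(R_s\in\cU)\le1/2$\textup, then\/ $m(\cU)\le\gamma\theta_n$.

\textup{(b)} If\/ $\P(R_s\in\cU)>1/2$\textup, then\/ $m(\{B\notin\cU:i\in
B\})\le\gamma\theta_n/n$ for every\/ $i\in[d]$.
\end{lemma}

\begin{proof}
Let $\nu_r$ be the total mass of the $r$-element sets, so that
$m(\cF)=\sum_{r=1}^d\nu_r\P(R_r\in\cF)$ for any family $\cF$. Since
$$
\P(R_r\cap[n]\ne\emptyset)\ge1-e^{-rn/d}\ge\gamma^{-1}\min\{1,rn/d\},
$$
it follows from \eqref{rel} that
\begin{equation}\label{phi}
\sum_{r=1}^d\nu_r\min\{1,rn/d\}\le\gamma\theta_n.
\end{equation}

Put $f(r)=\P(R_r\notin\cU)$, $0\le r\le d$. If $ka\le b\le d$, take the union of $k$
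independent copies of $R_a$ and add uniformly chosen new elements until there are $b$
of them. By symmetry the result is distributed as $R_b$. If it is not in $\cU$, then
none of the copies is. Thus
\begin{equation}\label{sub}
f(b)\le f(a)^k,\quad ka\le b\le d.
\end{equation}

(a) Let $r\in[d]$ and $k=\lfloor s/r\rfloor=\lfloor d/(rn)\rfloor$. If $k\ge1$, then
$f(r)^k\ge f(s)\ge1/2$ by \eqref{sub}, whence $f(r)\ge2^{-1/k}\ge k/(k+1)$. So for all
$k\ge0$,
$$
\P(R_r\in\cU)\le\frac1{k+1}\le\min\{1,rn/d\},
$$
and it remains to use \eqref{phi}.

(b) Add to $R_{r-1}$ the element $i$ or, if $i$ is already there, a uniformly chosen new
element. By symmetry we obtain the conditional distribution of $R_r$ given $i\in R_r$.
Hence $\P(R_r\notin\cU\mid i\in R_r)\le f(r-1)$. Let $k=\lfloor(r-1)/s\rfloor$. Then
$f(r-1)\le2^{-k}$ by \eqref{sub}, and $r\le(k+1)s\le2^ks$. Therefore
$$
\P(i\in R_r,\ R_r\notin\cU)\le\frac rd\,2^{-k}\le\frac{\min\{r,s\}}d
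\le\frac1n\min\{1,rn/d\},
$$
and we use \eqref{phi} again.
\end{proof}

\begin{theorem}\label{t2}
For any admissible exchangeable\/ $\theta$ and any\/ $x\in[0,\infty)^d$ we have
$$
\tfrac12M(x)\le\ell^-(x)\le8M(x).
$$
\end{theorem}

\begin{proof}
Both $M$ and $\ell^-$ are symmetric and Lipschitz continuous, so we may assume that
$x_1\ge\dots\ge x_d>0$.

Take any copula from $\cE(\theta)$. By monotonicity, $\ell(x)\ge\theta_nx_n$. Next,
$$
\max_i x_iy_i\ge\sum_{i\le n}x_i\Bigl(\max_{j\le n}y_j-\max_{j\le n,\,j\ne i}y_j\Bigr),
$$
where an empty maximum is zero. Indeed, at most one term of the sum is nonzero, and the
$i$th term does not exceed $x_iy_i$. Integrating, we get $\ell(x)\ge\Delta_nS_n$.
Consequently,
$$
\theta_nS_n=\sum_{i,j\le n}x_i\Delta_j
=\sum_{j\le n}\Delta_jS_j+\sum_{i\le n}\theta_{i-1}x_i\le2n\,\ell(x),
$$
which is the left-hand inequality.

For the right-hand one we estimate the weight of an arbitrary antichain $\cF$ for
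$h(B)=x_B$. Write $M=M(x)$ and note that $\theta_kx_k\le M$ for all $k$. Let $\cU_k$
consist of the sets that contain some $B\in\cF$ with $\min B>k$. These families are
increasing, and $\cU_d$ is empty. So there is a least $n\in[d]$ such that
$$
\P(R_{\lfloor d/n\rfloor}\in\cU_n)\le1/2.
$$
Split $\cF$ into three parts:
\begin{gather*}
\cF_1=\{B\in\cF:\min B>n\},\qquad \cF_2=\{B\in\cF:\min B\le n,\ x_B<qx_n\},\\
\cF_3=\{B\in\cF:x_B\ge qx_n\}.
\end{gather*}

Since $\cF_1\subset\cU_n$, Lemma~\ref{l1}(a) shows that the weight of $\cF_1$ is at most
$\gamma\theta_nx_n\le\gamma M$.

For $\cF_2$, let $k(t)$ be the number of indices with $x_i>t$, so that
$t\,\theta_{k(t)}\le M$. By \eqref{rel}, the weight of $\cF_2$ is
$$
\int_0^{qx_n}m(\{B\in\cF_2:x_B>t\})\,dt
\le\theta_nx_n+\int_{x_n}^{qx_n}\theta_{k(t)}\,dt\le(1+\ln q)M.
$$

Every $B\in\cF_3$ has $\min B<n$; in particular, $\cF_3$ is empty if $n=1$. Let $n\ge2$.
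No $B\in\cF_3$ belongs to $\cU_{n-1}$. Otherwise $B$ would contain a set $B'\in\cF$ with
$x_{B'}\le x_n$, and we would have $B'\prec B$. By the minimality of $n$,
Lemma~\ref{l1}(b) applies to $\cU_{n-1}$ with $n-1$ in place of $n$. Grouping the sets
by their least element, we see that the weight of $\cF_3$ is at most
$$
\sum_{i<n}x_i\,m(\{B\notin\cU_{n-1}:i\in B\})
\le\gamma\,\frac{\theta_{n-1}}{n-1}\,S_{n-1}\le\gamma M.
$$

Thus $W_q(x)\le(2\gamma+1+\ln q)M$. Theorem~\ref{t1} with $q=e^2$ gives
$$
\ell^-(x)\le\frac{e^2}{e^2-1}\,(2\gamma+3)M<8M.\eqno\qedhere
$$
\end{proof}

It is classical that a symmetric norm with values $\theta_n$ on the vectors
$\one_{[n]}$ lies between the Marcinkiewicz and Lorentz norms \cite[Chapter~2,
Section~5]{BS}. The main point of Theorem~\ref{t2} is that, at any given $x$, the
smaller norm is reached up to a constant by a stable tail dependence function with
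exactly the given coefficients. We will see in Theorem~\ref{t5} that exchangeable
copulas do not suffice for this.

The two bounds can now be compared. Put
$$
K(\theta)=\sup_{x\ne0}\frac{\ell^+(x)}{\ell^-(x)}.
$$
This is the least $K$ such that $C_1\ge C_2^K$ for all $C_1,C_2\in\cE(\theta)$. For
exchangeable coefficients let
$$
\varepsilon_n=\frac{n\Delta_n}{\theta_n}\in[0,1].
$$
It is the limiting probability that exactly one of $n$ variables exceeds a high
quantile, given that at least one does.

\begin{theorem}\label{t3}
For any admissible exchangeable\/ $\theta$ we have
$$
\frac{\kappa}{16}\le K(\theta)\le4\kappa,\qquad\text{where}\quad
\kappa=1+\sum_{n=2}^d\frac{\varepsilon_n(1-\varepsilon_n)}{n}.
$$
\end{theorem}

\begin{proof}
Put $\psi_n=n/\theta_n$, $\psi_0=0$, $\Delta_{d+1}=0$, and
\begin{equation}\label{kap}
\kappa'=\sum_{n=1}^d(\Delta_n-\Delta_{n+1})\psi_n
=\sum_{n=1}^d\Delta_n(\psi_n-\psi_{n-1}).
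\end{equation}
By \eqref{lor}, $\ell^+(x)=\sum_n(\Delta_n-\Delta_{n+1})S_n$. As $S_n\le\psi_nM(x)$, we
get $\ell^+(x)\le\kappa'M(x)$.

Conversely, let $s_0=0$ and $s_n=\min_{k\in[d]}\psi_k(1+n/k)$ for $n\in[d]$. The sequence
$\psi_n$ is nondecreasing and $\psi_n/n$ is nonincreasing, so $\psi_n\le s_n\le2\psi_n$.
The sequence $s_n$ is increasing and concave. Hence the numbers $x_n=s_n-s_{n-1}$ are
positive and nonincreasing, and for this $x$ we have $S_n=s_n$, $M(x)\le2$, and
$\ell^+(x)\ge\kappa'$. By Theorem~\ref{t2},
\begin{equation}\label{kk}
\kappa'/16\le K(\theta)\le2\kappa'.
\end{equation}

The first term of the last sum in \eqref{kap} equals 1, and for $n\ge2$
$$
\Delta_n(\psi_n-\psi_{n-1})
=\frac{\varepsilon_n(1-\varepsilon_n)}{n}\cdot\frac{\theta_n}{\theta_{n-1}}.
$$
Since $1\le\theta_n/\theta_{n-1}\le2$, we have $\kappa\le\kappa'\le2\kappa$.
\end{proof}

As the constants do not depend on $d$, these estimates yield exact criteria for
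infinite sequences. By a \emph{max-stable sequence\/} we mean a sequence
$X_1,X_2,\dots$ with $\P(X_n\le z)=e^{-1/z}$, $z>0$, all of whose finite-dimensional
copulas are extreme value copulas.

\begin{theorem}\label{t4}
Let\/ $\theta_1,\theta_2,\dots$ be such that the system\/ $\theta(A)=\theta_{|A|}$ is
admissible in every dimension.

\textup{(a)} $K(\theta)$ stays bounded as\/ $d\to\infty$ if and only if\/
$\sup_n\theta_n<\infty$ or\/ $\inf_n\theta_n/n>0$.

\textup{(b)} Let\/ $0<b_1\le b_2\le\cdots$. There exists a max-stable sequence with
these extremal coefficients such that\/ $X_n=O(b_n)$ almost surely if and only if
\begin{equation}\label{test}
\sup_n\ \frac{\theta_n}{n}\sum_{i=1}^n\frac1{b_i}<\infty.
\end{equation}
\end{theorem}

\begin{proof}
(a) We always have $\max_ix_i\le\ell(x)\le\theta_d\max_ix_i$, so
$K(\theta)\le\theta_d$. Also $\ell^+(x)\le S_d\le(d/\theta_d)M(x)$, so
$K(\theta)\le2d/\theta_d$. This proves sufficiency.

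Now let $\theta_n\to\infty$ and $\theta_n/n\to0$. Then $\Delta_n\to0$. With
$a_n=\Delta_n-\Delta_{n+1}\ge0$, computed from the infinite sequence, we have
$$
1=\sum_{n=1}^\infty a_n\frac{\min\{n,k\}}{\theta_k},\quad k\ge1.
$$
The $n$th term does not exceed $a_n\psi_n$ and tends to zero as $k\to\infty$. By
dominated convergence this is possible only if $\sum_na_n\psi_n=\infty$. By \eqref{kap}
and \eqref{kk}, $K(\theta)\to\infty$.

(b) Put $x_n=1/b_n$, and let $\ell_k$ be the stable tail dependence function of
$(X_1,\dots,X_k)$. Then
$$
\P\Bigl(\sup_nX_n/b_n\le z\Bigr)=e^{-L/z},\qquad L=\sup_k\ell_k(x_1,\dots,x_k).
$$
So $X_n=O(b_n)$ has probability one if $L<\infty$, and probability zero otherwise. Let
$M_\infty$ be the supremum in \eqref{test}. Theorem~\ref{t2} gives $L\ge M_\infty/2$,
which proves necessity.

If $M_\infty<\infty$, choose in each dimension $d$ a copula with the given coefficients
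and with $\ell(x_1,\dots,x_d)\le8M_\infty$. By compactness and the diagonal argument,
there is a subsequence along which the margins on the first $k$ coordinates converge for
every $k$. The limits are consistent extreme value copulas with the given coefficients,
and $\ell_k(x_1,\dots,x_k)\le8M_\infty$ by monotonicity. Kolmogorov's extension theorem
gives the required sequence.
\end{proof}

For comparison, \eqref{lor} shows that \emph{all\/} max-stable sequences with these
coefficients satisfy $X_n=O(b_n)$ almost surely if and only if
$\sum_n\Delta_n/b_n<\infty$.

Let us apply the results to the popular exchangeable families. Take for $\mu$ the
distribution of $d$ independent copies of a variable $Y\ge0$ with $\E Y=1$, so that
$\theta_n=\E\max\{Y_1,\dots,Y_n\}$. Let $\xi$ be a standard exponential variable, let
$Z$ be a standard normal one, and fix parameters $0<\alpha<1$ and $\beta>0$.
Theorem~\ref{t3} gives the following orders of growth as $d\to\infty$:

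\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline Coefficients of the copula & $Y$ & Order of $K(\theta)$\\ \hline
Gumbel & $\xi^{-\alpha}/\Gamma(1-\alpha)$ & $\ln d$\\
H\"usler--Reiss (exchangeable) & $\exp\{\beta Z-\beta^2/2\}$ & $\sqrt{\ln d}$\\
Galambos & $\xi^{\beta}/\Gamma(1+\beta)$ & $\ln\ln d$\\ \hline
\end{tabular}
\end{center}

In the first row $\theta_n=n^\alpha$ and $\varepsilon_n\to\alpha$. In the other two, the
$(1-1/n)$-quantile of $Y$ is slowly varying and unbounded, and so $\theta_n$ is
asymptotically equivalent to it. From $n\Delta_n\le2(\theta_n-\theta_{\lfloor
n/2\rfloor})$ we then get $\varepsilon_n\to0$, and hence $\kappa\sim\sum_{n\le
d}\Delta_n/\theta_n\sim\ln\theta_d$.

The Gumbel case deserves a closer look. The sequence $b_n=n^\alpha$ satisfies
\eqref{test}. So there is a max-stable sequence with $\theta(A)=|A|^\alpha$ for every
finite $A$ and with $X_n=O(n^\alpha)$ almost surely, although by \eqref{gum} this event
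has probability zero under the Gumbel copula itself. The next theorem measures how far
this class is from having a greatest element. We write $H_n=1+1/2+\dots+1/n$, $H_0=0$.

\begin{theorem}\label{t5}
Let\/ $\theta(A)=|A|^\alpha$\textup, $0<\alpha<1$. The Gumbel copula satisfies\/
$\ell(x)\le H_d^\alpha\,\ell^-(x)$ for all\/ $x$. On the other hand\textup, there is\/
$c_\alpha>0$\textup, depending only on\/ $\alpha$\textup, such that every copula from\/
$\cE(\theta)$ satisfies
$$
\ell(x)\ge c_\alpha(\ln d)^\alpha\,\ell^-(x)
$$
for some permutation\/ $x$ of the vector\/ $(1,2^{-\alpha},\dots,d^{-\alpha})$.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{gum} and the inequality $x_{(n)}\le
n^{-\alpha}\ell^-(x)$.

For the second it suffices to consider large $d$. At each of the points in question
$M(x)\le1/(1-\alpha)$, so $\ell^-(x)\le8/(1-\alpha)$. Let $\pi$ be a uniform random
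permutation of $[d]$. The average of $\ell$ over these points is
\begin{equation}\label{avg}
\int\E\max_i i^{-\alpha}y_{(\pi(i))}\,\mu(dy)\ge\E\max_i i^{-\alpha}\bar y_{\pi(i)},
\end{equation}
where
\begin{equation}\label{ybar}
\bar y_r=\int y_{(r)}\,\mu(dy)=\sum_{|B|\ge r}m(B).
\end{equation}
These numbers depend only on $\theta$, so we may compute them from the first row of the
table. For $r\le d/2$, the $r$th smallest of $d$ independent standard exponential
variables has mean $\sum_{j=0}^{r-1}1/(d-j)\le2r/d$. By Jensen's inequality,
$$
\bar y_r\ge\frac{1}{\Gamma(1-\alpha)}\Bigl(\frac d{2r}\Bigr)^\alpha,\quad r\le d/2.
$$

Let $t=d/\ln d\le d/2$. The number of pairs $(i,r)$ with $ir\le t$ is $Q=\sum_{i\le
t}\lfloor t/i\rfloor\sim d$. Bonferroni's inequality for the events $\{\pi(i)=r\}$
gives
$$
\P(i\pi(i)\le t\text{ for some }i)\ge\frac Qd-\frac{Q^2}{2d(d-1)}\to\frac12.
$$
On this event the last maximum in \eqref{avg} is at least $(\frac12\ln
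d)^\alpha/\Gamma(1-\alpha)$, and the claim follows.
\end{proof}

In particular, at these points the exponent of every exchangeable copula exceeds
$\ell^-$ by an unbounded factor. Thus the use of a whole family in place of one copula,
proposed in \cite{Leb} for $d=2$, is needed in high dimension even to get the right
order of magnitude. Averages of the form \eqref{avg} were studied by Kwapie\'n and
Sch\"utt \cite{KS}; for their role in the theory of exchangeable extreme value copulas
see \cite{MaS}.

We return to arbitrary coefficients and consider the multivariate Spearman coefficient
(see, e.g., \cite{SchS})
$$
\rho=\frac{d+1}{2^d-d-1}\bigl(2^de^{-\sigma(C)}-1\bigr),\qquad
\sigma(C)=-\ln\int_{[0,1]^d}C(u)\,du.
$$
The integral ranges from $2^{-d}$ for independence to $1/(d+1)$ for complete dependence,
so for large $d$ it is natural to estimate $\sigma$ rather than $\rho$. From now on
$\xi=(\xi_1,\dots,\xi_d)$ is a vector of independent standard exponential variables.

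\begin{lemma}\label{l2}
For any extreme value copula\textup, $\ln2\cdot\E\ell(\xi)\le\sigma(C)\le\E\ell(\xi)$.
\end{lemma}

\begin{proof}
We have $\sigma(C)=g(1)$, where $g(t)=-\ln\E e^{-t\ell(\xi)}$. The right-hand inequality
is Jensen's. Put $J(x)=\sum_ix_i-\ell(x)$ and $\eta=\xi/(1+t)$. By \eqref{ev}, both
$\ell$ and $J$ are nondecreasing in each coordinate. Nondecreasing functions of
independent variables are nonnegatively correlated \cite{EPW}. Hence
$$
g'(t)=\frac{\E\,\ell(\xi)e^{-t\ell(\xi)}}{\E\,e^{-t\ell(\xi)}}
=\frac{\E\,\ell(\eta)e^{tJ(\eta)}}{\E\,e^{tJ(\eta)}}
\ge\E\ell(\eta)=\frac{\E\ell(\xi)}{1+t}.
$$
It remains to integrate over $[0,1]$.
\end{proof}

\begin{theorem}\label{t6}
Let\/ $\theta$ be admissible\textup, and let\/ $\sigma^-$ and\/ $\sigma^+$ be the least
and the greatest value of\/ $\sigma$ on\/ $\cE(\theta)$. Put\/ $h(B)=H_{|B|}$ and\/
$V=\sum_Bh(B)m(B)$. Then
\begin{equation}\label{sp}
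\tfrac13W_e(h)\le\sigma^-\le5W_e(h),\qquad V\ln2\le\sigma^+\le V.
\end{equation}
Moreover\textup,
\begin{equation}\label{ll}
\frac{\sigma^+}{\sigma^-}\le\frac{1+\ln H_d}{\ln2},
\end{equation}
and for every\/ $d$ there is an admissible exchangeable\/ $\theta$ with\/
$\sigma^+/\sigma^-\ge\frac15\ln H_d$.
\end{theorem}

\begin{proof}
The maximum of $r$ independent standard exponential variables has mean $H_r$. The value
$\sigma^+$ is attained at the Tawn--Molchanov copula, and $\E\ell^+(\xi)=V$ by
\eqref{tm}. So Lemma~\ref{l2} gives the bounds on $\sigma^+$.

For the present $h$ we have $N_h(y)=\max_rH_ry_{(r)}$. Keeping only the $r$ largest
coordinates of $y$, we see that $\E\max_iy_i\xi_i\ge N_h(y)$. On the other hand,
$y_{(r)}\le N_h(y)/H_r$, and
$$
\E\max_r\frac{\xi_r}{H_r}\le2+\sum_r\E\Bigl(\frac{\xi_r}{H_r}-2\Bigr)_+
=2+\sum_r\frac{e^{-2H_r}}{H_r}\le2+\sum_{r\ge1}\frac1{(r+1)^2}<3.
$$
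Hence $\E\max_iy_i\xi_i\le3N_h(y)$. By Lemma~\ref{l2},
\begin{equation}\label{sn}
\ln2\int N_h\,d\mu\le\sigma(C)\le3\int N_h\,d\mu.
\end{equation}
Now \eqref{low} and \eqref{up} with $q=e$ give the bounds on $\sigma^-$, since
$\frac12\ln2>\frac13$ and $3e/(e-1)<5$.

Put $G_d=\sum_{r=1}^d1/(rH_r)$. The $r$th term is at least $\ln(H_{r+1}/H_r)$, and for
$r\ge2$ it is at most $\ln(H_r/H_{r-1})$. Thus $\ln H_d\le G_d\le1+\ln H_d$. For any
spectral measure with masses $m$, formula \eqref{mass} gives
$$
V=\int\sum_{r=1}^d\frac{y_{(r)}}r\,\mu(dy)\le G_d\int N_h\,d\mu.
$$
Together with \eqref{sn} and $\sigma^+\le V$, this proves \eqref{ll}.

Finally, let $\mu$ be the distribution of a uniform random permutation of the vector
$(c/H_1,\dots,c/H_d)$, where $c$ is chosen so that the coordinates have unit means. Then
$\int N_h\,d\mu=c$ and $V=cG_d$. For the corresponding $\theta$ we get $\sigma^-\le3c$
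and $\sigma^+\ge cG_d\ln2$, and $\frac13\ln2>\frac15$.
\end{proof}

Thus the tail dependence coefficients determine $\sigma$ up to a factor whose worst-case
order is exactly $\ln\ln d$. This is much smaller than the factor of order $\ln d$ which
the Gumbel coefficients leave for individual values of $\ell$.

For exchangeable coefficients the estimate of $\sigma^-$ is explicit. By \eqref{ybar},
$\int N_h\,d\mu\ge\max_rH_r\bar y_r$. Equality holds when $\mu$ is the distribution of a
uniform random permutation of $(\bar y_1,\dots,\bar y_d)$, and this measure has the
given masses. So \eqref{sn} yields
$$
\ln2\cdot\max_rH_r\bar y_r\le\sigma^-\le3\max_rH_r\bar y_r.
$$
For $d=2$ this measure gives the copula \eqref{leb} with $a=b=\lambda/2$, which is the
exact maximizer of $\rho$ found in \cite{Leb}.

We close with a remark on Blomqvist's coefficient. If $u_i=1/2$ for $i\in A$ and $u_i=1$
otherwise, then $C(u)=2^{-\theta(A)}$. Hence prescribing $\theta$ is the same as
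prescribing the joint distribution of the signs of the deviations of the variables from
their medians, and all the theorems above apply to such data as well.

\begin{thebibliography}{99}

\bibitem{BS} C.~Bennett and R.~Sharpley, \emph{Interpolation of Operators}, Academic
Press, Boston, 1988.

\bibitem{BT} B.~Bollob\'as and A.~Thomason, Threshold functions, \emph{Combinatorica}
\textbf{7} (1987), 35--38.

\bibitem{Dil} R.~P.~Dilworth, A decomposition theorem for partially ordered sets,
\emph{Ann. of Math.} \textbf{51} (1950), 161--166.

\bibitem{EPW} J.~D.~Esary, F.~Proschan, and D.~W.~Walkup, Association of random
variables, with applications, \emph{Ann. Math. Statist.} \textbf{38} (1967),
1466--1474.

\bibitem{GS} G.~Gudendorf and J.~Segers, Extreme-value copulas, in \emph{Copula Theory
and Its Applications}, Springer, Berlin, 2010, 127--145.

\bibitem{KGT} N.~Kamnitui, C.~Genest, and W.~Trutschnig, On all Pickands dependence
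functions whose corresponding extreme-value-copulas have Spearman $\rho$ (Kendall
$\tau$) identical to some value $v\in[0,1]$, arXiv:1801.07665.

\bibitem{KS} S.~Kwapie\'n and C.~Sch\"utt, Some combinatorial and probabilistic
inequalities and their application to Banach space theory, \emph{Studia Math.}
\textbf{82} (1985), 91--106.

\bibitem{Leb} A.~V.~Lebedev, On the interrelation between dependence coefficients of
extreme value copulas, arXiv:1812.03766.

\bibitem{MaS} J.-F.~Mai and M.~Scherer, On the structure of exchangeable extreme-value
copulas, arXiv:1909.09438.

\bibitem{Mol} I.~Molchanov, Convex geometry of max-stable distributions,
\emph{Extremes} \textbf{11} (2008), 235--259.

\bibitem{MS} I.~Molchanov and M.~Schmutz, H\"usler--Reiss meet Black--Scholes,
arXiv:2612.44673.

\bibitem{MT} T.~Mroz and W.~Trutschnig, A sharp inequality for Kendall's $\tau$ and
Spearman's $\rho$ of extreme-value copulas, arXiv:1811.02256.

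\bibitem{Nel} R.~B.~Nelsen, \emph{An Introduction to Copulas}, 2nd ed., Springer, New
York, 2006.

\bibitem{ST} M.~Schlather and J.~Tawn, Inequalities for the extremal coefficients of
multivariate extreme value distributions, \emph{Extremes} \textbf{5} (2002), 87--102.

\bibitem{SchS} F.~Schmid and R.~Schmidt, Multivariate extensions of Spearman's rho and
related statistics, \emph{Statist. Probab. Lett.} \textbf{77} (2007), 407--416.

\bibitem{SS} K.~Strokorb and M.~Schlather, An exceptional max-stable process fully
parameterized by its extremal coefficients, \emph{Bernoulli} \textbf{21} (2015),
276--302.

\bibitem{YSC} R.~Yuen, S.~Stoev, and D.~Cooley, Distributionally robust inference for
extreme Value-at-Risk, arXiv:1902.05853.

\end{thebibliography}

\end{document}
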